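\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\ensuremath{\mathtt{RP}}}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}

\title{Learning in Auctions: Short Proofs for Regret and for Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis and Syrgkanis proved that a unit-demand bidder in repeated simultaneous second price auctions cannot achieve no-regret in polynomial time, unless $\RP\supseteq\NP$. We prove this theorem in full in under a page, assuming only that Exact Cover is $\NP$-complete. When our instances have an exact cover, one bid is optimal in every single round, so a learner with small regret must at some point write down a cover. The proof uses neither hardness of approximation nor concentration inequalities.

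We also give a short, self-contained proof of their companion theorem, that XOS bidders with demand and XOS oracles can achieve no-envy in polynomial time. The algorithm is theirs. The new analysis treats adaptive opponents directly and improves the error bound by a factor of the number of items.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in Algorithmic Mechanism Design is whether simple auctions allocate well when the bidders have limited computational power. The standard test case is the simultaneous second price auction (SiSPA), which sells each of $m$ items in its own second price auction. If the bidders have subadditive valuations, do not overbid, and play with vanishing regret, then repeated SiSPAs obtain a constant fraction of the optimal welfare~\cite{CKS08,FFGL13}. A bidder, however, has exponentially many essentially different bids to choose from. Can she keep her regret small in polynomial time?

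The main theorem of Daskalakis and Syrgkanis~\cite{DS16} says that she cannot, even if she wants only one item and does not care which. Our main contribution is a simpler proof of it.

\begin{theorem}[{\cite[Theorem 1]{DS16}}]\label{thm:hard}
Consider a bidder in $T$ rounds of a SiSPA who has value $v$ for every nonempty set of items. If a randomized learning algorithm for this bidder runs in time polynomial in $m$, $v$ and $T$ and has polynomial regret rate, then $\RP\supseteq\NP$.

This remains true if the competing bids are i.i.d.\ samples from a fixed distribution, and regret is measured only against the bids in $\{0,v/2m\}^m$, none of which overbids. It holds whether or not the learner is allowed to overbid.
\end{theorem}

The proof in~\cite{DS16} uses the learner to \emph{estimate a number}. It first shows, from the inapproximability of regular set cover~\cite{Fei98,Tre01}, that the optimal utility against a given price distribution is hard to approximate. It then recovers this utility from many runs of the learner, bounding the error on one side by two applications of Hoeffding's inequality and on the other by Azuma's inequality.

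We keep their way of encoding a set system by cheap and expensive items, but use the learner to \emph{find a witness}. There are two steps, both carried out in Section~\ref{sec:hard}.
\begin{enumerate}
\item The best that can happen to a unit-demand bidder in a round is to win exactly one item, and a cheap one. A bid that achieves this in every round is an \emph{exact} cover of the set system.
\item If such a bid exists, then the regret against it is nonnegative round by round, so no loss can be made up later. A bid that is not an exact cover loses at least $1/k$ in expectation, where $k$ is the number of elements. A learner with average regret at most $1/2k$ therefore bids an exact cover in half of the rounds on average, and we can recognize one when we see it.
\end{enumerate}

\subsection{No-Envy Learning}

To get around Theorem~\ref{thm:hard}, Daskalakis and Syrgkanis introduced a weaker goal, called \emph{no-envy}: do as well as if one had bought the best fixed bundle at its average price. Their second theorem says that this goal is tractable for XOS valuations. We prove it with a better bound.

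\begin{theorem}[{cf.~\cite[Theorem 2]{DS16}}]\label{thm:easy}
Consider a bidder in $T$ rounds of a SiSPA whose valuation $v(\cdot)$ is XOS and bounded by $H$. Let the competing bids be at most $D$, and otherwise arbitrary and adaptive. There is a polynomial-time algorithm that makes one demand query and one XOS query per round, never overbids, and guarantees
\[
\E\left[\frac1T\sum_{t=1}^T u(b^t,\theta^t)\right]\ \ge\
\E\left[\max_{S\subseteq[m]}\Big(v(S)-\sum_{j\in S}\hat\theta_j\Big)\right]-2m\sqrt{\frac{DH}{T}},
\]
where $u(b^t,\theta^t)$ is the utility in round $t$ and $\hat\theta_j$ is the average highest competing bid on item $j$.
\end{theorem}

The error term is at most $m(D+H)/\sqrt T$, compared with $O(m^2(D+H)/\sqrt T)$ in~\cite{DS16}. The algorithm is their version of Follow-The-Perturbed-Leader. Their analysis passes through an auxiliary buyer's problem, a general regret theorem, and a reduction from adaptive to oblivious adversaries~\cite{HP05}. Its hardest step compares an average of $t$ price vectors with an average of $t+1$, which requires a change of variables that rescales the noise. We count the bidder's value $t$ times on both sides of the comparison. The two sides then differ by a translation of the noise, and the theorem follows from one telescoping sum; see Section~\ref{sec:easy}.

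Section~\ref{sec:ext} extends both proofs to other auction formats. We do not revisit the results of~\cite{DS16} on coverage valuations or on general online learning problems.

\section{Preliminaries}

For $p\in\R^m$ and $S\subseteq[m]$ we write $p(S)=\sum_{j\in S}p_j$. A valuation $v:2^{[m]}\to\R_+$ is \emph{XOS} if $v(S)=\max_{a\in\mathcal V}a(S)$ for some finite set $\mathcal V\subset\R_+^m$. Given $S$, an \emph{XOS oracle} returns an $a\in\mathcal V$ with $a(S)=v(S)$. Given $p\in\R_+^m$, a \emph{demand oracle} returns a set maximizing $v(S)-p(S)$. A bid $b\in\R_+^m$ \emph{does not overbid} if $b(S)\le v(S)$ for all $S$.

\begin{defn}[Online bidding]
In round $t=1,\dots,T$ the bidder submits $b^t\in\R_+^m$. The highest competing bids form a \emph{threshold vector} $\theta^t\in\R_+^m$. It may depend on earlier rounds but not on the bidder's current random choices, and it is revealed after the round. A bid $b$ facing $\theta$ wins the set $X=\{j:b_j>\theta_j\}$ and has utility $u(b,\theta)=v(X)-\theta(X)$.
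\end{defn}

Thus ties are lost, as in~\cite{DS16}. Section~\ref{sec:ext} removes this convention.

\begin{defn}[Polynomial regret rate]
The \emph{regret} of a learner against a fixed bid $b^*$ is
\[
\E\left[\frac1T\sum_{t=1}^T\big(u(b^*,\theta^t)-u(b^t,\theta^t)\big)\right].
\]
A learner for the bidder of Theorem~\ref{thm:hard} has \emph{polynomial regret rate} if there are a polynomial $q$ and a constant $c>0$ such that its regret against each bid in the benchmark class is at most $q(m,v)\,T^{-c}$.
\end{defn}

This asks no more of the learner than the same bound against the best bid in hindsight, so our lower bound covers that notion too. Learners are told $T$ in advance, and in Theorem~\ref{thm:easy} also the bounds $D,H>0$. In that theorem we follow~\cite{DS16} in allowing real arithmetic and exponential samples.

\section{Hardness of No-Regret Learning via Exact Cover}\label{sec:hard}

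An instance of \emph{Exact Cover} is a list of sets $C_1,\dots,C_m\subseteq[k]$. We call $J\subseteq[m]$ an \emph{exact cover} if every $i\in[k]$ lies in $C_j$ for exactly one $j\in J$. Deciding whether an exact cover exists is $\NP$-complete~\cite{Kar72}. By duplicating an element we may assume that $k$ is a power of two, so that fair coins can sample uniformly from $[k]$.

\paragraph{Perfect Bids are Exact Covers.}
Create an item for each set, and let $v=4m$. For each element $i\in[k]$ define a threshold vector $\pi^i$ by
\[
\pi^i_j=\begin{cases}1&\text{if } i\in C_j,\\ 3&\text{otherwise.}\end{cases}
\]
From an arbitrary bid $b\in\R_+^m$ we read off the candidate cover $J(b)=\{j:b_j>1\}$.

\begin{lemma}\label{lem:gadget}
Every bid $b$ has $u(b,\pi^i)\le v-1$ for all $i$. Moreover:
\begin{enumerate}
\item[(a)] If $J(b)$ is not an exact cover, then $u(b,\pi^i)\le v-2$ for some $i$.
\item[(b)] If $J$ is an exact cover, then the bid $b^*$ equal to $2$ on $J$ and $0$ elsewhere has $u(b^*,\pi^i)=v-1$ for all $i$.
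\end{enumerate}
\end{lemma}

\begin{proof}
If the bidder wins a single item and its price is $1$, her utility is $v-1$. In every other case she wins nothing or pays at least $2$, so her utility is at most $v-2$. The items of price $1$ that $b$ wins against $\pi^i$ are the $j\in J(b)$ with $i\in C_j$. In (a), their number differs from one for some $i$. In (b), it equals one for every $i$, and $b^*$ wins no item of price $3$.
\end{proof}

\paragraph{A No-Regret Learner Bids an Exact Cover.}
It remains to run the learner and inspect its bids.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $T$, polynomial in $m$ and $k$, so that $q(m,4m)\,T^{-c}\le 1/2k$. Run the learner once on $\theta^t=\pi^{i_t}$, where $i_1,\dots,i_T$ are independent and uniform in $[k]$. Accept if one of $J(b^1),\dots,J(b^T)$ is an exact cover. This takes polynomial time, and it never accepts an instance that has no exact cover.

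Suppose that an exact cover exists, and let $b^*$ be as in Lemma~\ref{lem:gadget}(b). Note that $b^*$ lies in $\{0,2\}^m=\{0,v/2m\}^m$. By the lemma, the loss
\[
\ell_t=u(b^*,\theta^t)-u(b^t,\theta^t)=v-1-u(b^t,\theta^t)
\]
is always nonnegative. If $J(b^t)$ is not an exact cover, then $\ell_t\ge1$ for at least one of the $k$ values of $i_t$. Since $i_t$ is independent of $b^t$, for every $t$ we have
\[
\Pr[\text{reject}]\ \le\ \Pr[J(b^t)\text{ is not an exact cover}]\ \le\ k\,\E[\ell_t].
\]
The average of $\E[\ell_t]$ over $t$ is the regret against $b^*$, which is at most $1/2k$. So we reject with probability at most $1/2$. Hence Exact Cover is in $\RP$, and $\RP\supseteq\NP$. Nothing was assumed about the learner's bids, so the argument applies with or without a no-overbidding requirement.
\end{proof}

The choice $v=4m$ serves only to put $b^*$ in the restricted benchmark class. For regret against all bids, the same proof works with $v=2$.

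\section{Efficient No-Envy Learning via a Telescoping Sum}\label{sec:easy}

\paragraph{From Bundles to Bids.}
We use the standard way of bidding for a bundle $S$~\cite{CKS08,DS16}. Let $a$ be the answer of the XOS oracle on $S$, and let $b^S$ equal $a$ on $S$ and $0$ elsewhere.

\begin{lemma}\label{lem:bid}
The bid $b^S$ does not overbid, and $u(b^S,\theta)\ge\max\{0,\,v(S)-\theta(S)\}$ for all $\theta\in\R_+^m$.
\end{lemma}

\begin{proof}
Every set $X$ has $b^S(X)\le a(X)\le v(X)$. Taking $X$ to be the set won gives
\[
u(b^S,\theta)\ \ge\ b^S(X)-\theta(X)\ =\ \sum_{j=1}^m\max\{0,\,b^S_j-\theta_j\}.
\]
The last sum is nonnegative and at least $b^S(S)-\theta(S)=v(S)-\theta(S)$.
\end{proof}

\paragraph{The Algorithm.}
Let $P^t=\theta^1+\dots+\theta^t$, with $P^0=0$. For $x\in\R_+^m$, let $S_t(x)$ be the set demanded at prices $(P^{t-1}+x)/t$. Break ties by any fixed rule; under our noise they have probability zero.

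\begin{algorithm}[{\cite[Section 5.1]{DS16}}]\label{alg}
Let $\epsilon=1/\sqrt{DHT}$. In round $t$, draw a fresh vector $x^t$ of $m$ independent exponential variables of mean $1/\epsilon$, and submit the bid $b^S$ for $S=S_t(x^t)$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The running time and the number of queries are clear, and by Lemma~\ref{lem:bid} the algorithm never overbids. To bound the utility, first fix any sequence $\theta^1,\dots,\theta^T\in[0,D]^m$. For $x\in\R_+^m$ define
\[
f_t(x)=\max\big\{0,\ v(S_t(x))-\theta^t(S_t(x))\big\},
\qquad
\Phi_t(x)=\max_{S}\big(t\,v(S)-P^t(S)-x(S)\big).
\]
The set $S=S_t(x+\theta^t)$ is demanded at prices $(P^t+x)/t$, so it attains the maximum in $\Phi_t(x)$. It is also a candidate in $\Phi_{t-1}(x)$. Therefore
\begin{equation}\label{eq:leader}
\Phi_t(x)-\Phi_{t-1}(x)\ \le\ v(S)-\theta^t(S)\ \le\ f_t(x+\theta^t).
\end{equation}

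Now let $x$ be distributed as in Algorithm~\ref{alg}. The event that $x\ge\theta^t$ in every coordinate has probability at least $e^{-\epsilon mD}$. Exponential variables are memoryless, so the law of $x$ given this event is the unconditional law of $x+\theta^t$. Since $f_t\ge0$,
\begin{equation}\label{eq:shift}
\E_x[f_t(x)]\ \ge\ e^{-\epsilon mD}\,\E_x[f_t(x+\theta^t)].
\end{equation}
Combine \eqref{eq:leader} with \eqref{eq:shift} and sum over $t$. As $\Phi_0(x)=0$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\E_x[f_t(x)]\ \ge\ e^{-\epsilon mD}\,\E_x[\Phi_T(x)]\ \ge\ \Phi_T(0)-\frac m\epsilon-\epsilon mDHT\ =\ \Phi_T(0)-2m\sqrt{DHT}.
\end{equation}
The second inequality uses $1-e^{-\epsilon mD}\le\epsilon mD$ and $\Phi_T(0)-x([m])\le\Phi_T(x)\le HT$.

Finally, let the thresholds be chosen adaptively. The function $f_t$ is determined by $\theta^1,\dots,\theta^t$, and $x^t$ is independent of these vectors. So Lemma~\ref{lem:bid} gives
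\[
\E[u(b^t,\theta^t)]\ \ge\ \E[f_t(x^t)]\ =\ \E\big[\E_x[f_t(x)]\big].
\]
Inequality~\eqref{eq:sum} holds for every threshold sequence, so we may take its expectation and divide by $T$. This proves the theorem, because $\Phi_T(0)/T=\max_S\big(v(S)-\hat\theta(S)\big)$.
\end{proof}

\section{Extensions to Other Mechanisms}\label{sec:ext}

Daskalakis and Syrgkanis point out that their theorems extend to other tie-breaking and payment rules. The same is true of our proofs. The few changes needed are given in Appendix~\ref{app}.

\begin{theorem}\label{thm:ties}
Theorems~\ref{thm:hard} and~\ref{thm:easy} hold under any tie-breaking rule that can be evaluated in polynomial time. Theorem~\ref{thm:hard} also holds for simultaneous first price auctions in which ties are lost.
\end{theorem}

The next statement covers the class of smooth mechanisms~\cite{ST13} treated in~\cite[Section 7]{DS16}, which are called there $\lambda$-value covered with additive thresholds.

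\begin{theorem}\label{thm:smooth}
Let $\lambda\in(0,1]$, and let $v(\cdot)\le H$ be an XOS valuation with a demand oracle. Suppose that in each round of a mechanism the opponents' actions determine a vector $\theta^t\in[0,D]^m$, which is revealed after the round. Suppose also that for each $S$ the bidder can efficiently compute an action whose expected utility is at least $\lambda v(S)-\theta^t(S)$, whatever the opponents do. Then a polynomial-time algorithm achieves expected average utility at least
\[
\E\Big[\max_S\big(\lambda v(S)-\hat\theta(S)\big)\Big]-2m\sqrt{\frac{D(H+mD)}{T}},
\qquad\text{where }\hat\theta=\frac1T\sum_{t=1}^T\theta^t.
\]
\end{theorem}

\section{Further Related Work}

The closest work is~\cite{DS16} itself. The two main statements, the encoding of a set system by two price levels, Lemma~\ref{lem:bid} and Algorithm~\ref{alg} all appear there. The most streamlined later treatment that we know is in Tardos's lectures~\cite{Tar24}. They present the lower bound through regular hitting set, the dual form of the covering problem in~\cite{DS16}. For XOS bidders they run the be-the-leader induction directly on bids, with the leader written in the cumulative form that we use in~\eqref{eq:leader}.

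Our lower bound follows the pattern of Pitt and Valiant~\cite{PV88} for the hardness of proper PAC learning: run the learner on the uniform distribution over $k$ constraints, ask for error below $1/k$, and check its output. Testing all the iterates of an online learner is familiar from online-to-batch conversion~\cite{Lit89}. What we add is the observation that Exact Cover gives the bidding problem a benchmark that is optimal in every round, so that this pattern applies directly. Cai and Papadimitriou~\cite{CP14} proved earlier hardness results for Bayesian SiSPAs. Dud\'ik et al.~\cite{DHL17} showed that no-regret bidding becomes tractable given an oracle for optimal bidding.

Inequalities \eqref{eq:leader} and \eqref{eq:shift} are instances of the two classical steps in the analysis of Follow-The-Perturbed-Leader, due to Hannan~\cite{Han57} and to Kalai and Vempala~\cite{KV05}, and we claim no new technique there. Indeed, $v(S)-\theta(S)$ is linear in the vector $(v(S),\mathbf 1_S)$. Its first coefficient is known in advance, so that coordinate can be counted one round early and needs no noise. Using a known part of the next reward in this way is the idea behind learning with predictable sequences~\cite{RS13}. The use of the expected perturbed maximum as a potential is developed in~\cite{ALST14}.

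\appendix

\section{Omitted Proofs from Section~\ref{sec:ext}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
\emph{Ties in Theorem~\ref{thm:easy}.} A tied item contributes zero to $b^S(X)-\theta(X)$ whether or not it is won. So Lemma~\ref{lem:bid} is unchanged, and it is the only place where the auction rules were used.

\medskip\noindent
\emph{Ties in Theorem~\ref{thm:hard}.} We use two cheap prices. Let $v=6m$ and $J(b)=\{j:b_j>3/2\}$. For $i\in[k]$ and $s\in\{1,2\}$, let $\pi^{i,s}_j$ be $s$ if $i\in C_j$ and $4$ otherwise. Against $\pi^{i,s}$ the utility is $v-s$ if the bidder wins a single item and its price is $s$. In every other case it is at most $v-s-1$.

Bidding $3=v/2m$ on an exact cover, and $0$ elsewhere, never ties and always earns $v-s$. If $J(b)$ covers some $i$ more than once, then $b$ wins at least two items against $\pi^{i,1}$. If $J(b)$ misses some $i$, then $b$ wins no item of price $2$ against $\pi^{i,2}$. Both conclusions hold however ties are broken. The proof of Theorem~\ref{thm:hard} now applies with these $2k$ vectors in place of $k$.

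\medskip\noindent
\emph{First price auctions.} Use the instance of Section~\ref{sec:hard}. A bid earns no more under first price payments than under second price payments, so the upper bounds in Lemma~\ref{lem:gadget} remain true. Defining $\ell_t$ as $v-1$ minus the learner's utility, we still have $\Pr[\text{reject}]\le k\,\E[\ell_t]$. For the benchmark, take the bid equal to $1+1/4k$ on an exact cover and $0$ elsewhere, and reset $v=2m(1+1/4k)$ so that this bid lies in $\{0,v/2m\}^m$. The upper bounds needed only $v\ge2$. The benchmark earns $v-1-1/4k$ in every round. Hence regret at most $1/4k$ makes the average of $\E[\ell_t]$ at most $1/2k$, as required. If integer inputs are wanted, multiply all values and prices by $4k$; this keeps $v$ and $T$ polynomial in $m$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Define $S_t$ and $\Phi_t$ as in Section~\ref{sec:easy}, but for the valuation $\lambda v$. Its demand at prices $p$ is the demand of $v$ at prices $p/\lambda$. Let $\epsilon=1/\sqrt{D(H+mD)T}$, and in round $t$ play the action associated with $S_t(x^t)$. Utilities may now be negative, so we set
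\[
f_t(x)=mD+\lambda v(S_t(x))-\theta^t(S_t(x))\ \ge\ 0.
\]
Then \eqref{eq:shift} holds as before, and \eqref{eq:leader} becomes $mD+\Phi_t(x)-\Phi_{t-1}(x)\le f_t(x+\theta^t)$. Summing over $t$ and using $mDT+\Phi_T(x)\le(H+mD)T$ gives
\[
\sum_{t=1}^T\E_x[f_t(x)]\ \ge\ e^{-\epsilon mD}\,\E_x\big[mDT+\Phi_T(x)\big]\ \ge\ mDT+\Phi_T(0)-\frac m\epsilon-\epsilon mD(H+mD)T.
\]
The expected utility in round $t$ is at least $\E[f_t(x^t)]-mD=\E\big[\E_x[f_t(x)]\big]-mD$. Taking expectations over the thresholds, subtracting $mDT$ and dividing by $T$ yields the claim.
\end{proof}

\end{document}
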